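\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\uU}{\underline{U}_k}
\newcommand{\uA}{\underline{A}_k}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hS}{\widehat{\Sigma}_k}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{An elementary proof of the general error bounds\\ for randomized low-rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Diouane, G\"urol, Scotto di Perrotolo and Vasseur on the expected error of a low-rank approximation built from a Gaussian matrix with arbitrary mean and general covariance. First, we replace their analysis of canonical angles by the choice of one scalar. Second, we obtain all the probabilistic estimates, in the spectral and Frobenius norms, from one inequality for a single vector, which follows from the formula for the volume of an ellipsoid. No Gaussian comparison theorem and no result on Wishart matrices is used. The resulting bound implies the original ones with their constants, and has one term fewer in the spectral norm. Third, we show that the same term can be removed from the bound of Halko, Martinsson and Tropp for the Randomized Singular Value Decomposition.
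\end{abstract}

\section{Introduction}

A standard way to compress a large matrix is to project it onto the range of a random matrix with few columns. Let $A\in\R^{n\times m}$ with $n\ge m$, let $Z\in\R^{n\times p}$ be random, and let $\pi(Z)=ZZ^\dagger$ be the orthogonal projection onto its range, where $\dagger$ denotes the Moore--Penrose inverse. The error to be estimated is
\[
  \norm{[I_n-\pi(Z)]A}_{2,F}.
\]
A formula with the subscript $2,F$ is to be read once with the spectral norm and once with the Frobenius norm.

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $A$. Given a target rank $k<m$, we split a singular value decomposition as
\[
  A=A_k+\uA,\qquad A_k=U_k\Sigma_kV_k^\top,\qquad \uA=\uU\,\underline{\Sigma}_k\underline{V}_k^\top,
\]
where $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and $[\,U_k\ \ \uU\,]\in\R^{n\times n}$ is orthogonal. We also write $\hS=(\Sigma_k^2-\sigma_{k+1}^2I_k)^{1/2}$.

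Diouane, G\"urol, Scotto di Perrotolo and Vasseur bounded the expected error when the columns of $Z$ are independent Gaussian vectors with arbitrary means and a common, possibly singular, covariance matrix. Their main result consists of three inequalities \cite[Theorems 3.17, 3.19 and 3.20]{DGSV}, restated below as Theorem~\ref{thm:dgsv}. The purpose of this manuscript is to prove all three by elementary means.

\subsubsection*{Related research}

The model for such bounds is the analysis by Halko, Martinsson and Tropp \cite[Theorems 10.5 and 10.6]{HMT} of the case $Z=AG$, with $G$ standard Gaussian. In that case, Tropp and Webber \cite{TW} have reorganized the deterministic step around parallel sums. Witten and Cand\`es \cite{WC} and Epperly and Webber \cite{EW} have identified the worst case in the spectral and Frobenius norms, respectively, and Wang and Townsend \cite{WT} have found the law of the largest canonical angle.

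General covariance matrices were considered by Boull\'e and Townsend \cite{BT}. After \cite{DGSV}, they were studied in \cite{SDGV} for the Frobenius norm, and by Persson, Boull\'e and Kressner \cite{PBK} for the Nystr\"om approximation. These works concern centered matrices. The spectral bound in \cite{PBK} follows the same route as in \cite{DGSV}: a conditional estimate for a Gaussian product, then moment bounds for a Gaussian pseudoinverse. We know of no other proof of the full result of \cite{DGSV}.

\subsubsection*{Motivations}

The proof in \cite{DGSV} introduces a tangent matrix and a sine matrix, relates them by the Sherman--Morrison formula, and bounds each in both norms. It imports three facts on random matrices:
\begin{enumerate}
\item a bound on $\E\norm{SGT}_2$ for fixed $S$ and $T$ \cite[Proposition 10.1]{HMT}, which comes from Gordon's comparison of Gaussian processes \cite{Gordon};
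\item a bound on $\E\norm{G^\dagger}_2$ \cite[Proposition 10.2]{HMT}, which comes, through \cite{CD}, from the joint density of the eigenvalues of a Wishart matrix;
\item the mean of an inverse Wishart matrix.
\end{enumerate}
The depth of the argument lies in the first two, and they dictate the form of the spectral bounds. We will see that neither is needed.

\subsubsection*{Contributions}

The analyses in \cite{HMT,DGSV,PBK} invert the leading block of the sample by its Moore--Penrose inverse. We take instead the right inverse that makes the independent part of the trailing block as small as possible. On a fixed vector, the remaining error is then the radius of a random ellipsoid divided by an independent chi variable. One moment of this radius is a determinant, which Hadamard's inequality bounds (Lemma~\ref{lem:vector}). This computation replaces all three facts above. On the deterministic side, a scalar parameter replaces the sine matrix (Lemma~\ref{lem:tau}). The outcome is a single estimate, Theorem~\ref{thm:main}, that implies both branches of the minimum in each of the three original inequalities.

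Several ingredients are borrowed. The reductions in Lemma~\ref{lem:reduce} and the decorrelation of the two blocks are those of \cite{DGSV}, where the treatment of the mean follows Drineas and Ipsen \cite{DI}. The projection that appears in \eqref{eq:F} is also present in the worst-case analysis of \cite{WC}, where it is followed by Gordon's inequality. Testing an inverse against an independent Gaussian vector, and rotating so that only one row matters, is a device of Sankar, Spielman and Teng \cite{SST}; B\"urgisser and Cucker \cite{BC} used it for rectangular matrices. What we add is the combination of this device with the volume computation, at the moment of order $p-k$, which yields exactly the required constant.

\subsubsection*{Structure of the manuscript}

Section~\ref{sec:prelim} collects elementary facts. The proof occupies Section~\ref{sec:bounds}, with a deterministic part followed by a stochastic part. Section~\ref{sec:rsvd} treats the Randomized Singular Value Decomposition, and Section~\ref{sec:conclusions} concludes.

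\section{Preliminaries}\label{sec:prelim}

The Euclidean length of a vector $x$ is written $|x|$.

\paragraph{Gaussian matrices}
We write $Z\sim\Nor(\hZ,C)$ when the columns of $Z-\hZ$ are independent centered Gaussian vectors with covariance $C$. The matrix is \emph{standard} if $\hZ=0$ and $C=I$. A standard Gaussian matrix has full rank almost surely, and its law is invariant under orthogonal transformations. The direction of a standard Gaussian vector is uniform on the sphere and independent of its length. Uncorrelated jointly Gaussian vectors are independent. In particular, if $Y\sim\Nor(0,D)$ and $q_1,\dots,q_d$ are fixed orthonormal vectors, then $Yq_1,\dots,Yq_d$ are independent with law $\Nor(0,D)$, so that
\begin{equation}\label{eq:product}
  \E\prod_{i=1}^d|Yq_i|=\prod_{i=1}^d\E|Yq_i|\le(\tr D)^{d/2}.
\end{equation}

\paragraph{Moments of chi variables}
Let $\chi_d$ be the length of a standard Gaussian vector in $\R^d$. Then $\E\chi_d^t=2^{t/2}\,\Gamma(\frac{d+t}2)/\Gamma(\frac d2)$ for $t>-d$. Put $\nu_s=\E\chi_1^s$. For integers $k,s\ge1$, substitution gives
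\begin{equation}\label{eq:chineg}
  \E\chi_{s+1}^{-s}=\frac1{\nu_s},\qquad\text{and}\qquad \E\chi_{s+1}^{-2}=\frac1{s-1}\quad\text{if }s\ge2.
\end{equation}
We also have
\begin{equation}\label{eq:chipos}
  \E\chi_k^s\le(k+s)^{s/2},\qquad \nu_s\ge(s/e)^{s/2}.
\end{equation}
For the first inequality, take $j=\lceil s/2\rceil$, note that $\E\chi_k^{2j}=k(k+2)\cdots(k+2j-2)\le(k+s)^j$, and apply Jensen's inequality. The second says that $\log\nu_s\ge\frac12\int_0^s\log t\,dt$. It holds for $\nu_0=1$ and $\nu_1=\sqrt{2/\pi}$. It passes from $s$ to $s+2$ because $\nu_{s+2}=(s+1)\nu_s$ and, by concavity, $\log(s+1)\ge\frac12\int_s^{s+2}\log t\,dt$.

\paragraph{A scalar minimization}
Let $\varphi(x)=x/\sqrt{1+x^2}$. For $x,y\ge0$, define
\begin{equation}\label{eq:Phi}
  \Phi(x,y)=\min_{\tau\in\R}\sqrt{(1-\tau)^2x^2+\tau^2y^2}.
\end{equation}
By its definition, $\Phi$ is nondecreasing in each argument, $\Phi(x,y)\le y$, and $\Phi(cx,cy)=c\,\Phi(x,y)$ for $c\ge0$. If $x>0$, the minimum is attained at $\tau=x^2/(x^2+y^2)$ and equals $x\,\varphi(y/x)$. Thus $\Phi(x,y)^2$ is the parallel sum of $x^2$ and $y^2$, the scalar case of the operation used in \cite{TW}.

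\section{Error bounds for the low-rank approximation}\label{sec:bounds}

All three inequalities will follow from a bound on $\norm{[I_n-\pi(Z)]U_kN}_{2,F}$ for a fixed matrix $N\in\R^{k\times k}$, applied with $N=\Sigma_k$ or $N=\hS$.

\subsection{Deterministic analysis}

We begin with the estimate that makes canonical angles unnecessary.

\begin{lemma}\label{lem:tau}
Let $W\in\R^{n\times p}$ and $T\in\R^{(n-k)\times k}$ be such that the columns of $U_k+\uU T$ lie in the range of $W$. Then, for all $N\in\R^{k\times k}$ and $\tau\in\R$,
\[
  \norm{[I_n-\pi(W)]U_kN}_{2,F}^2\le(1-\tau)^2\norm{N}_{2,F}^2+\tau^2\norm{TN}_{2,F}^2 .
\]
\end{lemma}

\begin{proof}
The projection $I_n-\pi(W)$ annihilates $\tau(U_k+\uU T)N$. It therefore has the same effect on $U_kN$ as on $J=(1-\tau)U_kN-\tau\uU TN$, and the left-hand side is at most $\norm{J}_{2,F}^2$. Now take the spectral norm or the trace of $J^\top J=(1-\tau)^2N^\top N+\tau^2(TN)^\top TN$.
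\end{proof}

The next lemma, whose content is taken from \cite{DGSV,DI}, removes the tail of $A$ and the mean of $Z$.

\begin{lemma}\label{lem:reduce}
Let $Z=\hZ+W\in\R^{n\times p}$, $P=I_n-\pi(Z)$ and $N\in\R^{k\times k}$. Then
\begin{align}
  \norm{PA}_{2,F}&\le\norm{P\uA}_{2,F}+\norm{PU_k\Sigma_k}_{2,F},\label{eq:red1}\\
  \norm{PA}_2^2&\le\sigma_{k+1}^2+\norm{PU_k\hS}_2^2,\label{eq:red2}\\
  \norm{PU_kN}_{2,F}&\le\norm{[I_n-\pi(W)]U_kN}_{2,F}+\norm{\hZ}_2\norm{W^\dagger}_2\norm{N}_{2,F}.\label{eq:red3}
\end{align}
\end{lemma}

\begin{proof}
The first line is the triangle inequality. For the second, multiply the semidefinite inequality $AA^\top\preceq\sigma_{k+1}^2I_n+U_k\hS^2U_k^\top$ by $P$ on both sides and take norms. For the third, $PZ=0$ gives $PW=-P\hZ$, whence $P=P[I_n-\pi(W)]-P\hZ W^\dagger$. Apply this identity to $U_kN$ and take norms.
\end{proof}

\subsection{Stochastic analysis}

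We first study a constrained least-squares problem with Gaussian data. Its solution will supply the matrix $T$ of Lemma~\ref{lem:tau}, and a special case of it will control $W^\dagger$ in \eqref{eq:red3}.

\subsubsection{Preparatory lemmas}\label{sec:prep}

In this subsection, $1\le k<p$ are any integers, $s=p-k$, and $H\in\R^{k\times p}$ is standard Gaussian. The matrix $Y$ has $p$ columns, and we are in one of two cases:
\begin{itemize}
\item[(a)] $Y=I_p$, and we set $\eta=1$;
\item[(b)] $Y\sim\Nor(0,D)$ is independent of $H$, and we set $\eta=\sqrt{\tr D}$.
\end{itemize}
Let $K=I_p-H^\dagger H$ be the orthogonal projection onto the kernel of $H$, and define
\begin{equation}\label{eq:F}
  X=H^\dagger-K(YK)^\dagger YH^\dagger,\qquad F=YX=[I-\pi(YK)]\,YH^\dagger .
\end{equation}
Almost surely $HX=I_k$, and the solutions of $Hc=x$ are the vectors $c=H^\dagger x+Kv$. Minimizing over $v$ shows that
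\begin{equation}\label{eq:min}
  |Fx|=\min\{\,|Yc| : Hc=x\,\}\qquad\text{for all }x\in\R^k.
\end{equation}
In case (a), $F=H^\dagger$. In case (b), $F$ and $-F$ have the same law, as one sees by changing the sign of $Y$.

\begin{lemma}\label{lem:vector}
For every $x\in\R^k$ and $0<t\le s$, one has $\E|Fx|^t\le\eta^t\,|x|^t\;\E\chi_{s+1}^{-t}$.
\end{lemma}

\begin{proof}
By \eqref{eq:min}, homogeneity and the orthogonal invariance of $H$, we may assume that $x$ is the first coordinate vector $e_1$. Put $d=s+1$. Let the columns of $Q=[q_1,\dots,q_d]$ be an orthonormal basis of the common kernel of the last $k-1$ rows of $H$, chosen as a measurable function of those rows ($Q=I_p$ if $k=1$). The first row of $H$ is independent of $(Y,Q)$. Hence $h=Q^\top H^\top e_1$ is a standard Gaussian vector of $\R^d$, independent of $(Y,Q)$. The equation $Hc=e_1$ means that $c=Qv$ with $h^\top v=1$. Writing $\theta=h/|h|$, we get
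\[
  |Fe_1|=\frac{\rho}{|h|},\qquad \rho=\min\{\,|YQv| : \theta^\top v=1\,\}.
\]
Here $|h|$ is distributed as $\chi_d$ and is independent of $\rho$. Since $t\le d$, it suffices by Jensen's inequality to prove that $\E\rho^d\le\eta^d$.

Condition on $(Y,Q)$, so that only the uniform direction $\theta$ is random, and let $M=(YQ)^\top YQ$. If $M$ is nonsingular, the Cauchy--Schwarz inequality and its equality case give $\rho=1/|M^{-1/2}\theta|$. In other words, $\rho$ is the radius in the direction $\theta$ of the ellipsoid $M^{1/2}\mathbb B$, where $\mathbb B$ is the unit ball of $\R^d$. Computing the volume of this ellipsoid in polar coordinates, and then using Hadamard's inequality, we find
\begin{equation}\label{eq:volume}
  \E[\rho^d\mid Y,Q]=\frac{\operatorname{vol}(M^{1/2}\mathbb B)}{\operatorname{vol}(\mathbb B)}=\sqrt{\det M}\le\prod_{i=1}^d|Yq_i| .
\end{equation}
If $M$ is singular, then $\rho=0$ unless $\theta$ is orthogonal to the kernel of $M$, an event of probability zero. So \eqref{eq:volume} holds in this case too.

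In case (a), the product in \eqref{eq:volume} equals $1$. In case (b), its expectation is at most $\eta^d$ by \eqref{eq:product}, because $Q$ is independent of $Y$.
\end{proof}

The choice $t=s$ now gives the spectral norm, and the choice $t=2$ gives the Frobenius norm.

\begin{lemma}\label{lem:norms}
One has
\begin{equation}\label{eq:spectral}
  \bigl(\E\norm{F}_2^s\bigr)^{1/s}\le\eta\,\frac{e\sqrt p}{s}.
\end{equation}
If $s\ge2$, then for every fixed $N\in\R^{k\times k}$,
\begin{equation}\label{eq:frobenius}
  \E\norm{FN}_F^2\le\frac{\eta^2\norm{N}_F^2}{s-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g\in\R^k$ be standard Gaussian and independent of $F$. If $v$ is a leading unit right singular vector of $F$, then $|Fg|\ge\norm{F}_2\,|v^\top g|$, and $v^\top g$ is standard normal given $F$. We use this first, and then Lemma~\ref{lem:vector} with $g$ held fixed:
\[
  \nu_s\,\E\norm{F}_2^s\le\E|Fg|^s\le\eta^s\;\E\chi_k^s\;\E\chi_{s+1}^{-s}.
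\]
By \eqref{eq:chineg} and \eqref{eq:chipos}, it follows that $\E\norm{F}_2^s\le\eta^sp^{s/2}/\nu_s^2\le\eta^sp^{s/2}(e/s)^s$, which is \eqref{eq:spectral}. For \eqref{eq:frobenius}, apply Lemma~\ref{lem:vector} with $t=2$ to each column of $N$, sum, and use \eqref{eq:chineg}.
\end{proof}

\begin{remark}\label{rem:choice}
The choice of right inverse matters: \eqref{eq:spectral} is false with $YH^\dagger$ in place of $F$. Indeed, if $Y$ is a single standard Gaussian row, then $\eta=1$ and $\E\norm{YH^\dagger}_2^2=\E\norm{H^\dagger}_F^2=k/(s-1)$, since Lemma~\ref{lem:vector} is an equality in case (a). For $k=s\ge15$, this exceeds $e^2p/s^2$. This explains the additional term in the spectral bounds of \cite{HMT,DGSV}.
\end{remark}

\subsubsection{Error bounds in expectation}

We now adopt the hypotheses of \cite{DGSV}. Let $Z\in\R^{n\times p}$ with $Z\sim\Nor(\hZ,C)$. Let $r$ be the rank of $C$ and $\lambda_r$ its smallest nonzero eigenvalue. Assume that
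\begin{equation}\label{eq:hyp}
  1\le k\le p-2,\qquad p\le\min\{\rank(A),r\},\qquad C_k:=U_k^\top CU_k\ \text{ is nonsingular}.
\end{equation}
The further assumption made in \cite{DGSV}, that $U_k^\top(Z-\hZ)$ has full row rank, then holds almost surely. Define
\[
  B=\uU^\top CU_k\,C_k^{-1},\qquad D=\uU^\top C\,\uU-BC_kB^\top,\qquad
  \mu=\frac{e\sqrt r}{r-p}\,\frac{\norm{\hZ}_2}{\sqrt{\lambda_r}}.
\]
The matrix $D$ is the conditional covariance denoted by $\mathrm{Cov}(\underline{\Omega}_k\mid\Omega_k)$ in \cite{DGSV}. When $r=p$, we set $\mu=0$ if $\hZ=0$; otherwise $\mu=+\infty$ and the bounds involving $\mu$ are void. Finally, for $N\in\R^{k\times k}$, let
\begin{align*}
  t_F(N)&=\Bigl(\norm{BN}_F^2+\frac{\norm{D^{1/2}}_F^2\,\norm{C_k^{-1/2}N}_F^2}{p-k-1}\Bigr)^{1/2},\\
  t_2(N)&=\norm{BN}_2+\frac{e\sqrt p}{p-k}\,\norm{D^{1/2}}_F\,\norm{C_k^{-1/2}N}_2 .
\end{align*}

\begin{theorem}[Unified error bound in expectation]\label{thm:main}
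Under \eqref{eq:hyp}, for every $N\in\R^{k\times k}$,
\begin{align}
  \E\norm{[I_n-\pi(Z-\hZ)]U_kN}_{2,F}^2&\le\Phi\bigl(\norm{N}_{2,F},\,t_{2,F}(N)\bigr)^2,\label{eq:centered}\\
  \E\norm{[I_n-\pi(Z)]U_kN}_{2,F}&\le\mu\norm{N}_{2,F}+\Phi\bigl(\norm{N}_{2,F},\,t_{2,F}(N)\bigr).\label{eq:general}
\end{align}
\end{theorem}

\begin{proof}
Put $W=Z-\hZ$ and
\[
  H=C_k^{-1/2}U_k^\top W,\qquad Y=(\uU^\top-BU_k^\top)W .
\]
Then $H$ is standard Gaussian and $Y\sim\Nor(0,D)$. They are independent because $(\uU^\top-BU_k^\top)CU_k=0$. We are thus in case (b) of Section~\ref{sec:prep}, with $\eta=\norm{D^{1/2}}_F$ and $s=p-k\ge2$. Let $X$ and $F$ be given by \eqref{eq:F}. From $W=(U_k+\uU B)C_k^{1/2}H+\uU Y$ and $HX=I_k$, we obtain
\[
  WXC_k^{-1/2}=U_k+\uU T,\qquad\text{where}\quad T=B+FC_k^{-1/2}.
\]
We claim that $\E\norm{TN}_{2,F}^2\le t_{2,F}(N)^2$. In the spectral norm, this follows from the triangle inequality in $L^2$ and from \eqref{eq:spectral}, since $s\ge2$. In the Frobenius norm, expand the square: the cross term has mean zero because $F$ and $-F$ have the same law, and \eqref{eq:frobenius} bounds the last term. Taking expectations in Lemma~\ref{lem:tau} for a fixed $\tau$, and then minimizing over $\tau$, proves \eqref{eq:centered}.

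By \eqref{eq:red3}, \eqref{eq:centered} and Jensen's inequality, \eqref{eq:general} will follow once we know that $\norm{\hZ}_2\,\E\norm{W^\dagger}_2\le\mu$. This is needed only when $\hZ\ne0$ and $r>p$. Write $C=Q_r\Lambda Q_r^\top$, where $Q_r\in\R^{n\times r}$ has orthonormal columns and $\Lambda\succeq\lambda_rI_r$ is diagonal. Then $W=Q_r\Lambda^{1/2}G^\top$ with $G\in\R^{p\times r}$ standard Gaussian. Hence $W^\top W\succeq\lambda_rGG^\top$, and $\norm{W^\dagger}_2\le\norm{G^\dagger}_2/\sqrt{\lambda_r}$. Case (a) of \eqref{eq:spectral}, with $(p,r)$ in place of $(k,p)$, gives $\E\norm{G^\dagger}_2\le e\sqrt r/(r-p)$, as required.
\end{proof}

It remains to compare constants. Let
\begin{equation}\label{eq:extra}
  c(N)=t_2(N)+\frac{\norm{D^{1/2}}_2\,\norm{C_k^{-1/2}N}_F}{\sqrt{p-k-1}}.
\end{equation}
Since $\norm{(N^\top C_k^{-1}N)^{1/2}}_{2,F}=\norm{C_k^{-1/2}N}_{2,F}$, the constants of \cite{DGSV} are exactly
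\[
  a_k=t_F(\Sigma_k)^2,\quad b_k=t_F(I_k)^2,\quad c_k=c(\Sigma_k),\quad \widehat c_k=c(\hS),\quad d_k=\widehat d_k=c(I_k).
\]

\begin{theorem}[{Theorems 3.17, 3.19 and 3.20 of \cite{DGSV}}]\label{thm:dgsv}
Under \eqref{eq:hyp}, with $P=I_n-\pi(Z)$,
\begin{align}
  \E\bigl[\norm{PA}_F-\norm{P\uA}_F\bigr]&\le\mu\norm{A_k}_F+\min\Bigl\{\sqrt{a_k},\ \sqrt k\,\varphi\bigl(\sqrt{b_k/k}\,\bigr)\norm{\Sigma_k}_2\Bigr\},\label{eq:T1}\\
  \E\bigl[\norm{PA}_2-\norm{P\uA}_2\bigr]&\le\mu\norm{A_k}_2+\min\bigl\{c_k,\ \varphi(d_k)\norm{\Sigma_k}_2\bigr\},\label{eq:T2}\\
  \E\norm{PA}_2-\norm{\uA}_2&\le\mu\norm{A_k}_2+\min\bigl\{\widehat c_k,\ \varphi(\widehat d_k)\norm{\hS}_2\bigr\}.\label{eq:T3}
\end{align}
\end{theorem}

\begin{proof}
We have $\norm{N}_{2,F}\le\norm{I_k}_{2,F}\norm{N}_2$ and $t_{2,F}(N)\le t_{2,F}(I_k)\norm{N}_2$. The properties listed after \eqref{eq:Phi} therefore give
\begin{equation}\label{eq:branches}
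  \Phi\bigl(\norm{N}_{2,F},t_{2,F}(N)\bigr)\le\min\Bigl\{t_{2,F}(N),\ \Phi\bigl(\norm{I_k}_{2,F},t_{2,F}(I_k)\bigr)\norm{N}_2\Bigr\}.
\end{equation}
The coefficient of $\norm{N}_2$ equals $\sqrt k\,\varphi(\sqrt{b_k/k})$ in the Frobenius norm. In the spectral norm, it equals $\varphi(t_2(I_k))\le\varphi(d_k)$, and $t_2(N)\le c(N)$. Now \eqref{eq:T1} and \eqref{eq:T2} follow from \eqref{eq:red1} and \eqref{eq:general} with $N=\Sigma_k$. For \eqref{eq:T3}, note that \eqref{eq:red2} implies $\norm{PA}_2\le\norm{\uA}_2+\norm{PU_k\hS}_2$. Then use \eqref{eq:general} with $N=\hS$, together with $\norm{\hS}_2\le\norm{A_k}_2$.
\end{proof}

\begin{remark}
For $\hZ=0$, a mean-square form of \eqref{eq:T1} is recorded in \cite[Remark 3.18]{DGSV}: the expectation of $\norm{PA}_F^2-\norm{P\uA}_F^2$ is at most the square of the minimum in \eqref{eq:T1}. This difference equals $\norm{PU_k\Sigma_k}_F^2$, so that bound follows from \eqref{eq:centered} and \eqref{eq:branches}.
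\end{remark}

\section{Application to the Randomized Singular Value Decomposition}\label{sec:rsvd}

With $q\ge0$ power iterations, this algorithm uses $Z=(AA^\top)^qAG$, where $G\in\R^{m\times p}$ is standard Gaussian. Then $\hZ=0$ and $C=(AA^\top)^{2q+1}$, so that
\[
  \mu=0,\qquad B=0,\qquad C_k=\Sigma_k^{4q+2},\qquad D=(\underline{\Sigma}_k\underline{\Sigma}_k^\top)^{2q+1}.
\]
The corollaries in \cite[Section 4]{DGSV} are obtained by inserting these values in Theorem~\ref{thm:dgsv}. Inserting them in Theorem~\ref{thm:main} avoids the second term of \eqref{eq:extra}.

\begin{corollary}[Mean-square error in spectral norm]\label{cor:rsvd}
If $Z=(AA^\top)^qAG$, $1\le k\le p-2$ and $p\le\rank(A)$, then
\[
  \E\norm{[I_n-\pi(Z)]A}_2^2\le\sigma_{k+1}^2+\frac{e^2p}{(p-k)^2}\sum_{j>k}\Bigl(\frac{\sigma_j}{\sigma_k}\Bigr)^{4q}\sigma_j^2 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:red2} and \eqref{eq:centered}, the left-hand side is at most $\sigma_{k+1}^2+t_2(\hS)^2$. Here $\norm{D^{1/2}}_F^2=\sum_{j>k}\sigma_j^{4q+2}$ and $\norm{C_k^{-1/2}\hS}_2\le\sigma_k^{-2q}$.
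\end{proof}

\begin{remark}
For $q=0$, Corollary~\ref{cor:rsvd} implies
\[
  \E\norm{[I_n-\pi(AG)]A}_2\le\sigma_{k+1}+\frac{e\sqrt p}{p-k}\,\norm{\uA}_F .
\]
The bound of \cite[Theorem 10.6]{HMT} has the same second term, but its first term is $\bigl(1+\sqrt{k/(p-k-1)}\bigr)\sigma_{k+1}$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The three bounds in expectation of \cite{DGSV} have been proved under their original hypotheses and with their original constants. The central probabilistic step is the volume computation \eqref{eq:volume}. It yields the Frobenius bound, the spectral bound and the estimate for the mean, and requires beyond this only the moments of a chi variable. The term that Gordon's inequality contributes to the earlier spectral bounds comes from the use of the Moore--Penrose inverse, and it disappears with the right inverse \eqref{eq:F}.

\begin{thebibliography}{99}

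\bibitem{BT}
{\sc N.~Boull\'e and A.~Townsend}, {\em A generalization of the randomized singular value decomposition}, in International Conference on Learning Representations, 2022; arXiv:2105.13052.

\bibitem{BC}
{\sc P.~B\"urgisser and F.~Cucker}, {\em Smoothed analysis of Moore--Penrose inversion}, SIAM J. Matrix Anal. Appl., 31 (2010), pp.~2769--2783.

\bibitem{CD}
{\sc Z.~Chen and J.~J. Dongarra}, {\em Condition numbers of Gaussian random matrices}, SIAM J. Matrix Anal. Appl., 27 (2005), pp.~603--620.

\bibitem{DGSV}
{\sc Y.~Diouane, S.~G\"urol, A.~Scotto di Perrotolo, and X.~Vasseur}, {\em A general error analysis for randomized low-rank approximation methods}, arXiv:2206.08793, 2022.

\bibitem{DI}
{\sc P.~Drineas and I.~C.~F. Ipsen}, {\em Low-rank matrix approximations do not need a singular value gap}, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~299--319.

\bibitem{EW}
{\sc E.~N. Epperly and R.~J. Webber}, {\em Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096, 2026.

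\bibitem{Gordon}
{\sc Y.~Gordon}, {\em Some inequalities for Gaussian processes and applications}, Israel J. Math., 50 (1985), pp.~265--289.

\bibitem{HMT}
{\sc N.~Halko, P.-G. Martinsson, and J.~A. Tropp}, {\em Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{PBK}
{\sc D.~Persson, N.~Boull\'e, and D.~Kressner}, {\em Randomized Nystr\"om approximation of non-negative self-adjoint operators}, arXiv:2404.00960, 2024.

\bibitem{SST}
{\sc A.~Sankar, D.~A. Spielman, and S.-H. Teng}, {\em Smoothed analysis of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~446--476.

\bibitem{SDGV}
{\sc A.~Scotto di Perrotolo, Y.~Diouane, S.~G\"urol, and X.~Vasseur}, {\em A general error analysis for randomized low-rank approximation with application to data assimilation}, Les Cahiers du GERAD G-2024-31, 2024.

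\bibitem{TW}
{\sc J.~A. Tropp and R.~J. Webber}, {\em Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications}, arXiv:2306.12418, 2023.

\bibitem{WT}
{\sc C.~Wang and A.~Townsend}, {\em Beyond singular value gaps in randomized subspace approximation}, arXiv:2603.01191, 2026.

\bibitem{WC}
{\sc R.~Witten and E.~Cand\`es}, {\em Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds}, Algorithmica, 72 (2015), pp.~264--281.

\end{thebibliography}

\end{document}
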